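# Exact Kernel Density Classification in Fixed Dimension via Algebraic Pruning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Density classification asks whether a kernel density estimate on $n$ points exceeds a threshold at a query point. Pruning settles most queries quickly, but a query very close to the threshold falls back to a sum over the whole dataset. We show that in fixed dimension only polynomially many such sums are ever needed.

Suppose that data, bandwidths and queries are given with $B\ge\log_2 n$ bits. We give a deterministic online algorithm that classifies any sequence of $m$ queries exactly in time $m\cdot\mathrm{poly}(B)+\mathrm{poly}(n,B)$, plus $\mathrm{poly}(n,B)$ full evaluations of reweighted kernel sums. It needs no margin, tolerance or distributional assumption. The result covers the Gaussian kernel, for which a full evaluation is not known to take polynomial time. For Cauchy and Epanechnikov kernels with rational weights and threshold, and for the sign of an integer polynomial of degree $n$, the time bound holds with all costs counted, provided these numbers have polynomial length.

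In contrast, decision trees over the reals need depth $n/2$ on some weighted Gaussian estimates in the plane. Our exponents depend on the dimension and are large.

## 1. INTRODUCTION

Outlier detection, contour plots and density-based tests compare a kernel density estimate (KDE) with a threshold. Gan and Bailis [13] observed that this comparison can be much cheaper than computing the density. Their algorithm, tKDC, refines upper and lower bounds until both lie on one side of the threshold. They analyze its exact version by separating *far* queries, which the index resolves, from *near* queries, which may cost $O(n)$. For queries drawn from the data distribution they derive an expected cost of $O(n^{(d-1)/d})$ in dimension $d>1$.

This analysis depends on near queries being rare, and they need not be. Consider two classes that are mirror images across a hyperplane, apart from some distant points. On the hyperplane the main contributions cancel. For exponentially many $B$-bit queries, the label is then decided by terms as small as $\exp(-2^{\Omega(B)})$. Neither $\mathrm{poly}(B)$ digits of the two densities nor a cache of past answers resolves these queries.

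In this paper, we show that near queries can themselves be pruned. Our algorithm, exact kernel density classification (xKDC), rests on three observations.

First, near queries are structured. The zeros of a kernel sum lie extremely close to an algebraic hypersurface of degree $\mathrm{poly}(n,B)$. By the determinant method of Bombieri and Pila [5], the $B$-bit points that close to it lie *exactly* on polynomially many hypersurfaces of degree $\mathrm{poly}(B)$.

Second, the argument can be repeated on each of these hypersurfaces, however much the sum cancels there. A Wronskian with integer coefficients limits the cancellation at a cost polynomial in $n$. Each round removes one dimension.

Third, the hypersurfaces need not be found in advance. They can be learned from the queries by linear algebra, with polynomially many corrections in total.

We make the following contributions. The upper bounds assume fixed dimension and $B$-bit inputs.

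- An online algorithm for exact classification with total time $m\cdot\mathrm{poly}(B)+\mathrm{poly}(n,B)$ and $\mathrm{poly}(n,B)$ full evaluations (Theorem 1).
- A static index of size $\mathrm{poly}(n,B)$ that answers every query in worst-case time $\mathrm{poly}(B)$. Building it may take exponential time (Corollary 1).
- An algorithm for the exact signs of a degree-$n$ integer polynomial at $m$ points whose cost per additional point is $\mathrm{poly}(B)$, although each value can have $nB$ bits (Corollary 3).
- A lower bound of $n/2$ for real decision trees, which shows that finite precision is essential (Theorem 2).

Section 2 states the task. Section 3 presents and analyzes xKDC, Section 4 gives consequences and limits, Section 5 discusses related work, and Section 6 concludes. The appendices prove the lemmas and the lower bound.

## 2. BACKGROUND AND TASK STATEMENT

### 2.1 Kernel Sums

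Fix constants $d$ and $D$. All implied constants and exponents may depend on them. Let $B\ge\max(2,\log_2 n)$ be an integer and let $\Omega=(-2^B,2^B)^d$. A *grid point* is a point of $\Omega\cap\mathbb Z^d$. Fixed-point inputs become grid points after scaling.

A *term* is a function

$$g(z)=\begin{cases}\exp(P(z))\prod_j Q_j(z)^{\alpha_j}&\text{if every }Q_j(z)>0,\\ 0&\text{otherwise.}\end{cases}$$

There are at most $D$ factors $Q_j$. The polynomials $P\in\mathbb Q[z]$ and $Q_j\in\mathbb Z[z]$ have degree at most $D$, and $\alpha_j\in\mathbb Q$. All numerators and denominators have at most $B$ bits. A *kernel sum* is

$$F(z)=\sum_{i=1}^n w_i\,g_i(z),$$

where the $g_i$ are terms and the weights $w_i$ are arbitrary real numbers.

Up to constant factors, Gaussian, Cauchy, Epanechnikov and tophat kernels with rational centers and bandwidth matrices are terms. So is the constant 1. Comparing such a KDE with any real threshold therefore means finding the sign of a kernel sum. Normalizing constants go into the weights, and $B$ grows by a constant factor.

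### 2.2 Exact Density Classification

**Problem 1 (Exact Classification).** Given a kernel sum $F$ and grid points $q_1,q_2,\dots$, output $\operatorname{sign}F(q_j)\in\{-,0,+\}$ before seeing $q_{j+1}$.

We access the weights only through the following operation.

**Definition 1.** A *full evaluation* takes a grid point $q$, rationals $a_1,\dots,a_n$ of length $\mathrm{poly}(n,B)$, and an integer $k\le\mathrm{poly}(n,B)$. It returns the sign of $y=\sum_i a_iw_ig_i(q)$ and, if $y\ne0$, the value $\log|y|$ to within $2^{-k}$.

Reading, subtracting and comparing the returned logarithms is charged to these calls.

A full evaluation is a pass over the dataset, carried out to relative accuracy. For Cauchy, Epanechnikov and tophat kernels with rational weights of polynomial length, it takes polynomial time. For Gaussians with rational weights it is computable, by the Lindemann–Weierstrass theorem, but we know of no polynomial bound even for the sign of one sum. We therefore count full evaluations separately.

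### 2.3 Semialgebraic Tools

The *size* of an integer polynomial is its degree plus its largest coefficient length. We call it *small* if its size is $\mathrm{poly}(B)$. Distances are in the maximum norm unless stated otherwise. We use three standard facts, each for a fixed number of variables.

**Decomposition** [3, 11]. Given $s$ integer polynomials of size at most $\beta$, one can compute in time $(s\beta)^{O(1)}$ a cylindrical algebraic decomposition (CAD) *adapted* to them. This is a partition of space into connected semialgebraic cells on which each polynomial has constant sign. Dropping the last coordinate gives a CAD again. Each cell is the graph of a continuous function over its projection, or a band bounded by such graphs or by $\pm\infty$. Quantifier elimination also takes polynomial time.

**Point location** [10]. The graphs in this CAD are roots of polynomials of size $\beta^{O(1)}$. One binary search per coordinate finds the cell of a grid point in time $(\beta B\log 2s)^{O(1)}$.

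**Boundary polynomials.** For a semialgebraic set $T$, the product of the nonzero polynomials in a quantifier-free description is a *boundary polynomial* of $T$. A connected set on which it has no zero either lies in the interior of $T$ or misses $T$.

## 3. xKDC OVERVIEW

**Overview.** xKDC maintains a tree of depth at most $d$. Each node is responsible for a smooth algebraic set, called a patch, and the root is responsible for $\Omega$. A node covers the places where $F$ may change sign with thin sets, called bins. A query outside the bins is answered by point location. A query inside a bin moves to a patch of lower dimension.

### 3.1 Patches

A *patch* is given by a set $I\subseteq\{1,\dots,d\}$ and small polynomials $E_j$ for $j\notin I$. With $J=\det(\partial E_j/\partial z_l)_{j,l\notin I}$, it is the set

$$M=\{z\in\Omega:\ E_j(z)=0\text{ for all }j\notin I,\ J(z)\ne0\}.$$

Its dimension is $e=|I|$, and $\pi$ denotes projection to the coordinates in $I$. By the implicit function theorem, $u=\pi(z)$ gives local analytic coordinates on $M$. The root has $I=\{1,\dots,d\}$ and $J=1$.

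Suppose that a nonzero small polynomial $A(u)$ vanishes at $\pi(q)$, where $q\in M$. Consider a derivative of $A$ of least order that is nonzero at $\pi(q)$. It can be written as $\partial_kA'$, where $k\in I$ and $A'$ is a derivative of $A$ with

$$A'(\pi q)=0,\qquad \partial_kA'(\pi q)\ne0.\tag{1}$$

Remove $k$ from $I$ and set $E_k=A'$. The new Jacobian matrix is block triangular, with determinant $\pm J\cdot\partial_kA'$. We obtain a patch $M[A',k]\subseteq M$ of dimension $e-1$ that contains $q$.

### 3.2 Bins

Grid points very close to a hypersurface of high degree lie on a few hypersurfaces of low degree.

**Lemma 1.** For $1\le e\le d$ there are $\delta=O(B^{e-1})$ and $\rho=2^{-\mathrm{poly}(B)}$, depending only on $e$ and $B$, with the following property. Given a nonzero $H\in\mathbb Z[u_1,\dots,u_e]$, one can compute a list of semialgebraic sets, called *bins*, in time polynomial in $B$ and the size of $H$. Each bin is described by $\mathrm{poly}(B)$ small polynomials, and:

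(a) every point of $(-2^B,2^B)^e$ within distance $\rho$ of a real zero of $H$ lies in a bin;

(b) for each bin, some nonzero polynomial of degree less than $\delta$ in each variable vanishes at all its integer points.

The proof is in Appendix A. The lemma does not compute the polynomial in (b). xKDC will learn it from the queries.

### 3.3 Barriers

The next lemma confines the sign changes of $F$ to the vicinity of algebraic hypersurfaces. Say that $S\subseteq M$ is *clear of* $H$ if every point of $\pi(S)$ has distance more than $\rho$ from every real zero of $H$.

**Lemma 2.** Let $M$ be a patch of dimension $e\ge1$. In time $\mathrm{poly}(n,B)$ one can compute a partition of $M$ into semialgebraic *regions* and a nonzero $H_0\in\mathbb Z[u]$ such that:

(a) Every connected subset of $M$ that is clear of $H_0$ lies in one region.

(b) Given a region $C$ and a grid point of $C$ that is clear of $H_0$, one can compute a nonzero $H_C\in\mathbb Z[u]$ in time $\mathrm{poly}(n,B)$ with at most $n$ full evaluations. The sum $F$ has constant sign on every connected $S\subseteq C$ that contains a grid point and is clear of both $H_0$ and $H_C$.

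Both polynomials have size $\mathrm{poly}(n,B)$, whatever the weights are.

The proof is in Appendix B.

### 3.4 Classifying a Query

A node with patch $M$ of positive dimension stores the following.

- **Regions.** Those of Lemma 2, all initially *inactive*.
- **Bins.** Those of $H_0$, and those of $H_C$ for every active region $C$.
- **Learned polynomials.** For each bin $\Gamma$, a list of integer points of $\Gamma$ and a nonzero polynomial $A_\Gamma$ that vanishes on the list and has degree less than $\delta$ in each variable. Initially the list is empty and $A_\Gamma=1$.
- **An index.** A CAD of $\mathbb R^d$ adapted to the $z_j\pm2^B$, the $E_j$, $J$, and the polynomials describing the bins.

The projection of an index cell lies inside a given bin or misses it. Each cell in $M$ that projects into some bin is assigned to one such bin. The other cells start without a label.

A node of dimension zero has no bins and a single region, which is active. Nodes are created when first visited.

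**Algorithm 1** xKDC. A query $q$ is answered by CLASSIFY$(\Omega,q)$.

```
function CLASSIFY(M, q)
    S ← cell of the index of M that contains q
    if S has a label then return it
    if S is assigned to a bin Γ then                 ▷ Near query
        if A_Γ(πq) ≠ 0 then
            add πq to the list of Γ and recompute A_Γ
        choose a derivative A' of A_Γ and k satisfying (1)
        return CLASSIFY(M[A', k], q)
    C ← region of M that contains q                  ▷ Far query
    if C is inactive then
        compute H_C from q, add its bins, and activate C
        rebuild the index of M, discarding its labels
        return CLASSIFY(M, q)
    label S with sign F(q), using a full evaluation
    return the label
```

### 3.5 Classification Accuracy

Every step is well defined. A new $A_\Gamma$ exists by Lemma 1(b). It solves a homogeneous integer linear system with $\delta^e$ unknowns and $\mathrm{poly}(B)$-bit entries, so Cramer's rule gives a small solution. A query that activates a region lies in no bin. It is therefore clear of $H_0$ by Lemma 1(a), and Lemma 2(b) applies.

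It remains to check the labels. Suppose that a cell $S$ is labeled at the query $q\in C$. If $M$ has dimension zero, then $S=\{q\}$. Otherwise $S$ is connected, $\pi(S)$ misses every bin, and $C$ is active. By Lemma 1(a), $S$ is clear of $H_0$ and $H_C$. By Lemma 2, $S$ lies in $C$ and $F$ has constant sign on $S$. Hence every answer is exact.

### 3.6 Runtime Analysis

Call a query *slow* if it changes the stored state.

**Theorem 1.** Fix $d$ and $D$. For every kernel sum and every sequence of $m$ grid points, xKDC solves Problem 1 deterministically in total time

$$m\cdot\mathrm{poly}(B)+\mathrm{poly}(n,B),$$

plus $\mathrm{poly}(n,B)$ full evaluations. It stores $\mathrm{poly}(n,B)$ bits. At most $\mathrm{poly}(n,B)$ queries are slow. Every other query takes time $\mathrm{poly}(B)$ and uses no full evaluation.

*Proof.* Correctness was shown in Section 3.5. Consider one node over the entire run.

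The node has $\mathrm{poly}(n,B)$ regions, and each is activated at most once. By Lemmas 1 and 2 it acquires $\mathrm{poly}(n,B)$ bins. Its index is thus built $\mathrm{poly}(n,B)$ times. Each version takes polynomial time and has polynomially many cells, and each cell is labeled at most once.

When a point joins the list of $\Gamma$, the old $A_\Gamma$ vanishes at the earlier points but not at the new one. The vector of monomials of the new point is therefore linearly independent of the earlier vectors. So $A_\Gamma$ changes at most $\delta^e$ times. Each version gives at most $e\delta^e$ pairs $(A',k)$, and the corresponding children are kept in a table. The node therefore has $\mathrm{poly}(n,B)$ children in total.

The size of a patch equation is bounded in terms of $B$ and $d$ alone, so these bounds hold uniformly over the nodes. The tree has depth at most $d$. Thus the number of nodes, the number of state changes, their total cost and the number of full evaluations are all $\mathrm{poly}(n,B)$.

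A query that changes nothing visits at most $d+1$ nodes. At each it performs one point location among $\mathrm{poly}(n,B)$ small polynomials, and evaluates at most one small polynomial with its derivatives. Since $\log_2 n\le B$, this takes time $\mathrm{poly}(B)$. □

## 4. EVALUATION

Our evaluation is analytical. We ask three questions:

1. What does Theorem 1 give for classification tasks? (§4.1)
2. Could better numerical bounds achieve the same? (§4.2)
3. What are the limits of the result? (§4.3)

### 4.1 Consequences

Throughout, $d$ and $D$ are fixed and queries are grid points.

**Corollary 1 (Worst-case queries).** Every kernel sum has a static data structure of $\mathrm{poly}(n,B)$ bits that returns $\operatorname{sign}F(q)$ for every $q$ in time $\mathrm{poly}(B)$, with no full evaluations at query time.

*Proof.* Feed all grid points to xKDC, and repeat until a whole pass has no slow query. By Theorem 1 this happens within $\mathrm{poly}(n,B)$ passes. Freeze the state. □

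This construction takes time $2^{O(B)}\mathrm{poly}(n)$ plus $\mathrm{poly}(n,B)$ full evaluations. Polynomial training suffices in the setting of [13], where queries come from a distribution.

**Corollary 2 (Any query distribution).** Let $0<\eta<1$. Given $\mathrm{poly}(n,B)/\eta$ independent samples from any distribution on grid points, one can train xKDC in time $\mathrm{poly}(n,B)/\eta$, plus $\mathrm{poly}(n,B)$ full evaluations, so that a fresh query is slow with probability at most $\eta$. The probability is over the training and the query.

*Proof.* Let $\Lambda$ bound the number of slow queries and put $T=\lceil\Lambda/\eta\rceil$. Train on a number of samples chosen uniformly from $\{0,\dots,T-1\}$. The next query occupies a uniform position in a sequence of length $T$, so it is slow with probability at most $\Lambda/T$. □

**Corollary 3 (All costs counted).** The following tasks take $m\cdot\mathrm{poly}(B)+\mathrm{poly}(n,B)$ time in total for $m$ online queries:

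(a) exact classification for Cauchy, Epanechnikov or tophat kernels, with rational weights and threshold of length $\mathrm{poly}(n,B)$;

(b) finding the sign of a $d$-variate polynomial of degree at most $n$ with integer coefficients of length $\mathrm{poly}(n,B)$.

*Proof.* A monomial is a signed sum of at most $2^d$ terms with $Q_j=\pm z_j$. So in (b) the polynomial is a kernel sum of $O(n^d)$ terms, after $B$ is increased by a constant factor. In both cases a full evaluation needs only rational arithmetic on numbers of polynomial length and one logarithm. □

**Other tasks.** Since weights may be negative, Theorem 1 also covers the comparison of two KDEs and prediction with a Gaussian support vector machine. It covers the test $\sum_i\|q-x_i\|_2\le t$ for grid points $x_i$, by taking $\alpha=1/2$. Using the $n$ training densities as thresholds, binary search gives the exact rank of a query's density, and hence its empirical p-value, within the same bounds.

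### 4.2 A Lower Bound for Real Queries

A *real decision tree* is a finite tree whose input is a point with real coordinates. Each node either applies one of $+,-,\times,/,\exp,\log$ to coordinates, earlier values or real constants, or branches on the sign of a value. The tree may depend arbitrarily on the dataset, so preprocessing and space are free. This model includes tKDC without its grid cache.

**Theorem 2.** Let $f_w(z)=\sum_{i=1}^nw_i\exp(-(z_1-i)^2-z_2^2)$. For almost every $w\in(2,3)^n$, every real decision tree that decides whether $f_w(z)>1$ for all $z\in[0,2]^2$ has depth at least $n/2$.

The proof is in Appendix C. On these instances, no pruning rule in this model can avoid a linear worst case. Corollary 1 applies to the same instances once the queries have finite precision.

### 4.3 Limitations

The exponents are large and we have not optimized them, so xKDC is not a practical replacement for tKDC. When $B=O(\log n)$, a table of all answers already has polynomial size. The gain in that case is that our exponent does not depend on $B/\log n$. When $B=\log^2 n$, for example, the table is superpolynomial, while our space is polynomial and our query time is polylogarithmic.

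Theorem 1 does not give subquadratic time for $m=n$ queries. Our terms also do not include the exponential kernel $\exp(-\|z-x\|_2)$.

## 5. RELATED WORK

**Fast Kernel Density Estimation.** Tree methods [15], series expansions [1, 16], hashing [8] and discrepancy methods [9] approximate a density to a prescribed error. They classify a query exactly when its margin exceeds that error. Gan and Bailis [13] adapt the precision to the query, and their near/far analysis is our starting point. We know of no earlier exact method for general Gaussian sums with $d\ge2$ that has polynomial space and sublinear cost on all $B$-bit queries.

**Polynomial Evaluation.** Kedlaya and Umans [19] evaluate a preprocessed polynomial over a finite field in polylogarithmic time. A few residues do not reveal a sign, and Corollary 3(b) can be read as an amortized counterpart for signs, with larger space. Fast numerical evaluation [14, 21] pays for each bit of absolute precision, and a sign can require about $nB$ such bits. Known methods for point location among algebraic hypersurfaces [10, 17] take time polynomial in the degree. Theorem 2 uses the parameter counting behind classical lower bounds for evaluation with preconditioning [22].

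**Integer Points Near Hypersurfaces.** The determinant argument in Lemma 1 is due to Bombieri and Pila [5]. Descending through hypersurfaces one dimension at a time is the strategy of Pila and Wilkie [23]. The closest mathematical work is by Binyamini, Novikov and Zak [4], who cover the rational points of a restricted sub-Pfaffian set by a number of blocks polylogarithmic in the height. Our Lemma 3 is an algorithmic version of their approximate parametrization lemma, which builds on work of Yomdin and Gromov. Its first two steps follow their proof. Their bounds are polynomial for a fixed format, and the format grows with the number of exponentials. Lemma 2 supplies the polynomial dependence on $n$ that we need.

**Exact Sign Tests.** Brisebarre and Hanrot [7] use lattice reduction to find integer points near transcendental curves, for correct rounding. Kayal and Saha [18] use Wronskians to limit cancellation in sums of square roots of polynomials. Balaji and Datta [2] give polynomial advice for sums of square roots with fixed radicands and varying coefficients. In our setting the radicands vary with the query. The generalized Wronskian criterion is classical [6], as are learning a linear span from counterexamples and converting mistake bounds to distributional guarantees [20].

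## 6. CONCLUSION

In fixed dimension and at finite precision, the queries that defeat threshold pruning lie on a few algebraic sets of low degree, and an index can learn those sets. Exact classification then costs $\mathrm{poly}(B)$ per query, apart from polynomial total overhead and polynomially many full evaluations. Two questions remain: whether the static index can be built in polynomial time given full evaluations, and how small its space exponent can be.

## APPENDIX

## A. CONSTRUCTING BINS

We first cover the image of a semialgebraic map by polynomial pieces. Their degree depends on the accuracy and not on the complexity of the map.

**Lemma 3.** Fix $\mu\ge0$. Let $X\subseteq\mathbb R^\mu$ and $f_1,\dots,f_N:X\to[-1,1]$ be semialgebraic. Suppose that $X$ and the graphs of the $f_i$ are given by quantifier-free formulas over $\mathbb Z$ of total length $\beta$, with polynomials written densely. For $k\ge1$ one can compute, in time $(\beta k)^{O(1)}$, polynomial maps $\varphi:[0,1]^\mu\to\mathbb R^N$ such that every vector $(f_1(x),\dots,f_N(x))$ is within $2^{-k}$ of the image of some $\varphi$. Each $\varphi$ has degree $O(k)$ and dyadic coefficients of $O(k)$ bits. The constants depend only on $\mu$.

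*Proof.* We use induction on $\mu$. For $\mu=0$, round the values. Otherwise write $x=(x',t)$ and put $K=k+3$.

We use the following way of cutting the domain. Take a CAD of $\mathbb R^{\mu+1}$ adapted to the polynomials $p(x,y)$ that describe the graphs, together with all their $y$-derivatives. Over each induced cell in $X$, each $f_i$ is continuous and is a simple root of a fixed polynomial $p$ of this family. So $f_i$ is analytic in $t$ on band cells. Implicit differentiation gives

$$\partial_t^jf_i=p_j(x,f_i)\big/(\partial_yp)(x,f_i)^{2j-1},$$

where $p_j$ has size polynomial in $j$ and $\beta$. We can therefore cut further, in polynomial time, by the signs of these derivatives for $j\le K+1$ and by comparisons between any two of them. On a graph cell the $f_i$ are functions of $x'$ alone, and the induction hypothesis applies. We need only treat bands.

**Step 1: Lipschitz coordinates.** Cut so that on each band the signs of the $\partial_tf_i$ and the order of their absolute values are constant. If they all vanish, apply the induction hypothesis. Otherwise choose the $f_i$ with the largest $|\partial_tf_i|$. It is strictly monotone in $t$, so we may use its value as the new last coordinate. The set of value vectors is unchanged. Now $t\in[-1,1]$, and every function is 1-Lipschitz in $t$.

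**Step 2: Derivative bounds.** Cut again so that all $t$-derivatives of order at most $K+1$ have constant sign on each band $a(x')<t<b(x')$. Set

$$h_i(x',\theta)=f_i\big(x',a+\theta(b-a)\big),\qquad 0<\theta<1.$$

These functions are 2-Lipschitz in $\theta$, and $|\partial_\theta^jh_i|$ is monotone in $\theta$ for $1\le j\le K$.

Let $\theta$ have distance $\eta$ from $\{0,1\}$. Take a $j$-th finite difference starting at $\theta$, with step just below $\eta/j$, on the side where $|\partial^j_\theta h_i|$ is larger. This difference is at most $2^j$ in absolute value. The mean value theorem gives $|\partial_\theta^jh_i(x',\theta)|\le(2j/\eta)^j$, so

$$|\partial_\theta^jh_i(x',\theta)|/j!\le(6/\eta)^j.$$

**Step 3: Expansion.** Cover $[2^{-K},1-2^{-K}]$ by $O(K)$ dyadic intervals $[\theta_0,\theta_0+\lambda]$, each at distance at least $12\lambda$ from $\{0,1\}$. For each interval and each $j<K$, define

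$$c_{ij}(x')=\lambda^j\,\partial_\theta^jh_i(x',\theta_0)/j!.$$

Step 2 shows that $|c_{ij}|\le1$ and that

$$\Big|h_i(x',\theta_0+\lambda s)-\sum_{j<K}c_{ij}(x')s^j\Big|\le2^{-K}\qquad(0\le s\le1).$$

Each $c_{ij}$ is defined from $a$, $b$ and one derivative using a fixed number of variables. Its graph can thus be computed in polynomial time.

Apply the induction hypothesis to all the $c_{ij}$ together, with accuracy $2^{-2K}$, and substitute the resulting polynomials into the sum. This adds error at most $K2^{-2K}\le2^{-K}$. A value of $\theta$ within $2^{-K}$ of an endpoint adds at most $2\cdot2^{-K}$, by the Lipschitz bound. The total error is at most $4\cdot2^{-K}<2^{-k}$.

The recursion has depth $\mu$, and each call makes polynomially many calls of polynomial size. The bounds on time, degree and coefficients follow. □

*Proof of Lemma 1.* Let $R=2^{B+1}$, $N=\delta^e$ and $k=2e\delta(B+2)+2$, with $\delta$ to be chosen. Define

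$$v(u)=R^{-e\delta}\,(u^\nu)_{\nu\in\{0,\dots,\delta-1\}^e}\in\mathbb R^N.$$

On $[-R,R]^e$, the entries of $v$ are bounded by 1 and are $e\delta$-Lipschitz.

Decompose $\{H=0\}\cap[-R,R]^e$ into CAD cells. No cell is open, so each maps injectively to $\mathbb R^{e-1}$ when a suitable coordinate is dropped. Apply Lemma 3 to $v$ on each cell, with $\mu=e-1$. For each resulting $\varphi$ define the bin

$$\Gamma=\big\{u\in(-2^B,2^B)^e:\ \|v(u)-\varphi(s)\|\le2^{1-k}\text{ for some }s\in[0,1]^{e-1}\big\}.$$

Property (a) holds with $\rho=2^{-k}/(e\delta)$.

The image of $\varphi$ lies in the span of its coefficient vectors. This span has dimension at most $(ck)^{e-1}$, where $c$ depends only on $e$. Since $k\le6e\delta B$, the choice $\delta=2\lceil6ceB\rceil^{e-1}$ makes the dimension at most $N/2$. The formula for $\Gamma$ then has length $\mathrm{poly}(B)$ and $2e-1$ variables. Quantifier elimination describes $\Gamma$ by $\mathrm{poly}(B)$ small polynomials.

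For (b), take any $N$ integer points of $\Gamma$, and let $V$ be the matrix whose rows are their vectors $v(u)$. Every singular value of $V$ is at most $N$. Moreover, $V$ is entrywise within $2^{1-k}$ of a matrix of rank at most $N/2$. So at least $N/2$ of its singular values are at most $N2^{1-k}$. Using $N\le2^{e\delta}$,

$$|\det V|\le(N^22^{1-k})^{N/2}<R^{-e\delta N}.$$

But $R^{e\delta}V$ is an integer matrix, so $\det V=0$. The vectors $v(u)$ of the integer points of $\Gamma$ therefore span a proper subspace. A nonzero vector orthogonal to this subspace gives the required polynomial. □

## B. CONSTRUCTING BARRIERS

We prove Lemma 2. After redundant terms are removed, some derivative of $F$ must be large relative to the largest remaining summand. The set where $F$ is relatively tiny is therefore thin, and we approximate that set semialgebraically.

**Step 1: Regions.** Order the variables with those in $I$ first. Compute a CAD adapted to

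- the $z_j\pm2^B$, the $E_j$, $J$ and $2J\pm1$;
- $Q$ and $2Q-1$, for every factor $Q$ of every term.

The regions are the cells contained in $M$. Make a boundary polynomial of each cell of the induced CAD of $\mathbb R^I$ a factor of $H_0$. Step 2 adds further factors.

Let $S\subseteq M$ be connected and clear of $H_0$. Then $\pi(S)$ lies in the interior of one induced cell $U$, so $U$ is open. The fibers of $\pi$ on $M$ are discrete. Hence the regions above $U$ are finitely many disjoint graphs of continuous maps on $U$, and $S$ lies in one of them. This proves (a). By the implicit function theorem these maps are analytic.

Call a region $C$ *good* if it lies above an open cell $U$, if $|J|>1/2$ on $C$, and if each $Q$ is either nonpositive throughout $C$ or greater than $1/2$ throughout $C$. The values of $J$ and $Q$ at grid points are integers. So a region that contains a grid point clear of $H_0$ is good.

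On a good region each term is either identically zero, or positive and analytic. Call the latter terms *live*. We regard functions on $C$ as functions of $u\in U$, and $\partial^\gamma$ denotes differentiation in $u$.

**Step 2: An integer Wronskian.** We do the following for every good region. For a live term $g_i$ put $\Delta_i=\nu_iJ\prod_jQ_j$, where $\nu_i$ clears the denominators of its $P$ and its $\alpha_j$. By Cramer's rule, $J\,\partial/\partial u_k$ acts on $\mathbb Z[z]$ as a derivation with small coefficients. Consequently $\Delta_i\,\partial_kg_i/g_i$ is a small polynomial. Induction with the quotient rule gives

$$\partial^\gamma g_i=g_i\,V_{\gamma,i}\big/\Delta_i^{2|\gamma|}\qquad(|\gamma|\le n),\tag{2}$$

where $V_{\gamma,i}\in\mathbb Z[z]$ has size $\mathrm{poly}(n,B)$ and is computable in polynomial time.

Let $r$ be the dimension of the real span of the live terms on $U$. If $r=0$, then $F=0$ on $C$ and we take $H_C=1$. Otherwise let $\mathcal R$ be the matrix $(\partial^\gamma g_i/g_i)$, with a row for each $|\gamma|<n$ and a column for each live term.

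We claim that $\mathcal R$ has rank $r$ over the fraction field of the analytic functions on $U$. The rank is clearly at most $r$. Let $g$ be the vector of live terms, and let $r_j$ be the rank of the vectors $\partial^\gamma g$ with $|\gamma|\le j$. Then $r_0=1$. Suppose that $r_{j+1}=r_j$. On some ball, the span of these vectors has a basis whose partial derivatives stay in the span. The span is then constant on the ball, and it contains $g(u)$. By analyticity $r\le r_j$. Thus $r_j$ increases strictly until it reaches $r\le n$, which proves the claim.

Grow a minor of $\mathcal R$ that is not identically zero on $C$, one row and one column at a time, until it cannot be extended. Each test is a quantifier elimination in $d$ variables. We obtain an $r\times r$ submatrix $\mathcal R_0$. Its columns give a basis of the span, which we renumber $g_1,\dots,g_r$. By (2),

$$\det\mathcal R_0=W\Big/\prod_{l\le r}\Delta_l^{2n},$$

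where $W\in\mathbb Z[z]$ has size $\mathrm{poly}(n,B)$.

Include in $H_0$ boundary polynomials of $\{u\in U:W=0\}$ and of $U'=\{u\in U:|W|>1/2\}$. The first set has empty interior, by analyticity. So a grid point of $C$ that is clear of $H_0$ has $W\ne0$, and hence $|W|\ge1$. It follows that $\pi(S)\subseteq U'$ for every set $S$ in part (b).

On $C$ we have $|\Delta_l|\ge2^{-D-1}$, and all the polynomials above are bounded by $2^{\mathrm{poly}(n,B)}$. Thus the entries of $\mathcal R_0$, and on $U'$ those of its inverse, are bounded by $2^{\mathrm{poly}(n,B)}$. We can therefore compute $L=\mathrm{poly}(n,B)$ such that

$$|\partial^\gamma g_l|\le2^Lg_l\quad\text{on }U,\text{ for }|\gamma|\le n,\tag{3}$$

and, for all real $c_1,\dots,c_r$,

$$\max_{|\gamma|<n}\Big|\partial^\gamma\sum_lc_lg_l\Big|\ \ge\ 2^{-L}\max_l|c_l|g_l\quad\text{on }U'.\tag{4}$$

Fix a power of two $\sigma=2^{-\mathrm{poly}(n,B)}$ with

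$$\sigma\le\rho,\qquad 6\cdot3^dn^{2n+1}2^{2L}\sigma<1,\tag{5}$$

and put $\tau=\sigma^n$.

**Step 3: A semialgebraic approximation.** Write $F=\sum_{l\le r}c_lg_l$ on $C$. Let $q$ be the given grid point and put $y_l=c_lg_l(q)$. Apply the derivatives that index the rows of $\mathcal R_0$ to both expressions for $F$. This gives

$$\mathcal R_0(q)\,y=\mathcal R_1(q)\,(w_ig_i(q))_i,$$

where $\mathcal R_1$ consists of the same rows of $\mathcal R$ with all columns. Both matrices are rational, with entries of polynomial length, and $\mathcal R_0(q)$ is invertible. So one full evaluation gives the sign of each $y_l$ and an approximation of $\log|y_l|$.

If every $y_l$ is zero, then $F=0$ on $C$ and we take $H_C=1$. Otherwise let $Y=\max_l|c_l|g_l$, which is positive on $C$. We construct a piecewise polynomial $G$ with rational coefficients such that

$$|G-F/Y|\le\tau\quad\text{on }C.\tag{6}$$

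For the indices with $y_l\ne0$, put

$$b_l=\log|y_l|-\max_j\log|y_j|,\qquad \lambda_l(z)=b_l+\log\frac{g_l(z)}{g_l(q)}.$$

Then

$$F/Y=\sum_l\operatorname{sign}(y_l)\exp\big(\lambda_l-\max_j\lambda_j\big).$$

Every factor $Q$ of a live term lies between $1/2$ and $2^{O(B)}$ on $C$. So $|\lambda_l-b_l|\le Z$ for a known $Z=2^{O(B)}$. Let $t=\lceil\log(4n/\tau)\rceil$. We make three approximations.

1. Discard each index whose computed $b_l$ is below $-2Z-t-1$. Such an index never attains the maximum, and it contributes at most $\tau/(4n)$. The remaining $b_l$ have rational approximations of polynomial length.
2. On each of the $O(B)$ dyadic ranges of each $Q$, replace $\log Q$ by a truncated series. Polynomial degree and precision suffice to give piecewise polynomials $\tilde\lambda_l$ within $\tau/(8n)$ of $\lambda_l$.
3. At $x=\tilde\lambda_l-\max_j\tilde\lambda_j\le0$, replace $\exp(x)$ by 0 if $x<-t$. Otherwise replace it by a Taylor polynomial with error at most $\tau/(4n)$ on $[-t,0]$.

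Since $\exp$ is 1-Lipschitz on $(-\infty,0]$, each summand has error at most $\tau/(2n)$. This proves (6).

The pieces of $G$ are cut out in two rounds. The first uses the dyadic ranges, and the second compares differences of the $\tilde\lambda_l$ with $0$ and $-t$. Each round cuts each piece by polynomially many polynomials in $d$ variables. So $G$ is computed in polynomial time.

Let $T=\{u\in U:|G|\le\tau\}$, and let $H_C$ be a boundary polynomial of $T$.

**Step 4: No zeros away from the barrier.** Let $S$ be as in part (b), and suppose that $F(u_0)=0$ for some $u_0\in\pi(S)$. By (6), $u_0\in T$. The cube $K$ of radius $\sigma$ about $u_0$ contains no zero of $H_C$, so $K\subseteq T\subseteq U$.

Put $Y_0=Y(u_0)$. By (3) and (5), each $\log g_l$ differs from its value at $u_0$ by at most $d2^L\sigma\le1/2$ on $K$. Hence $Y\le2Y_0$ on $K$, and (6) gives

$$|F|\le2\tau Y\le4\sigma^nY_0\quad\text{on }K.$$

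Let $\Theta$ be the Taylor polynomial of $F$ at $u_0$ of degree less than $n$. By (3),

$$|F-\Theta|\le\frac{(d\sigma)^n}{n!}\,n2^L\cdot2Y_0\le2\cdot3^dn2^L\sigma^nY_0\quad\text{on }K.$$

Therefore $|\Theta|\le6\cdot3^dn2^L\sigma^nY_0$ on $K$.

Markov's inequality for polynomials shows that each partial differentiation multiplies this bound by at most $n^2/\sigma$. For $|\gamma|<n$ we obtain

$$|\partial^\gamma F(u_0)|=|\partial^\gamma\Theta(u_0)|\le6\cdot3^dn^{2n+1}2^L\sigma Y_0<2^{-L}Y_0.$$

This contradicts (4), since $u_0\in U'$. So $F$ has no zero on $S$. As $F$ is continuous on $C$ and $S$ is connected, its sign on $S$ is constant. □

## C. THE LOWER BOUND

We prove Theorem 2 using Wilkie's theorem that the real field with exponentiation is o-minimal [24]. We need these standard consequences for definable sets [12]:

- The boundary of a planar set is a finite union of points, vertical segments and graphs of continuous functions.
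- A countable set is finite.
- A subset of $\mathbb R^a\times\mathbb R^n$ with finite fibers over $\mathbb R^a$ has dimension at most $a$, and so does its projection to $\mathbb R^n$.
- A subset of $\mathbb R^n$ of dimension less than $n$ has measure zero.

For $w\in(2,3)^n$, the level set $f_w=1$ contains the curve $\ell_w\subset(0,2)^2$ given by

$$z_2=\Big(\log\sum_iw_i\exp(-(z_1-i)^2)\Big)^{1/2},\qquad \tfrac12<z_1<\tfrac32.$$

Shifted Gaussians are linearly independent on every interval. So distinct vectors $w$ give curves with no arc in common.

Suppose that a tree of depth $T<n/2$ is correct for $w$. Every point of $\ell_w$ is rejected and is a limit of accepted points. Hence $\ell_w$ is covered by the boundaries of the input sets of the finitely many accepting leaves. These boundaries are closed, so one of them contains an arc of $\ell_w$.

The path to that leaf uses at most $2T$ real constants, which we list as $c\in\mathbb R^{2T}$. Its input set $X(c)$ is defined by a formula that depends only on the sequence of operations and branches along the path.

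Fix such a formula, and consider the definable set

$$\mathcal Z=\{(c,w):\ \partial X(c)\text{ contains an arc of }\ell_w\}.$$

For fixed $c$, each such $\ell_w$ agrees on an open interval with one of the finitely many graphs in $\partial X(c)$. Distinct $w$ use disjoint intervals of any one graph. The fiber over $c$ is thus countable, and so finite.

The projection of $\mathcal Z$ to the weights therefore has dimension at most $2T<n$, and it has measure zero. There are countably many formulas, so almost every $w$ lies in none of these projections. □
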